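# The programmed behavior is the only attractor of a winnerless competition network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A winnerless competition network stores a sequence of $n$ motor motifs as a heteroclinic cycle, and a weak constant input turns this cycle into a rhythm. Learning schemes for such networks assume that the rhythm is the only attractor. Local stability does not imply this, since the phase space also contains exponentially many saddles and regimes with several simultaneous waves of activity. Here we prove the assumption for the Lotka–Volterra network used in social-like learning. For every $n\ge3$, every order of the motifs, every choice of the couplings that set their durations, and every sufficiently small positive input, one exponentially stable limit cycle attracts Lebesgue almost every initial state. The result persists under small changes of all couplings. Without input, we obtain a sharp threshold for almost global attraction of the heteroclinic cycle, which extends the May–Leonard criterion from three species to any number. It follows that a learner that acquires the couplings of a teacher also reproduces its behavior, from almost every initial state.

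## I. Introduction

Many animal behaviors are sequences of simple actions. Winnerless competition (WLC) is a standard dynamical explanation of such sequences [1]. Asymmetric inhibition creates a cycle of saddles, and a trajectory that follows the cycle activates one neuron after another.

Calvo Tapia, Tyukin, and Makarov [2], building on [3], used this mechanism for learning by imitation. They proved that the couplings of a learner converge to those of a teacher. To conclude that the behavior is copied as well, they invoked the statement that the network has a single attractor. This step is essential: if there were a second attractor, a learner could hold exactly the right synapses and still perform something else forever. To our knowledge the statement has not been proved for general $n$.

For three neurons without input, the global dynamics is known from the work of May and Leonard [4], Schuster, Sigmund, and Wolff [5], and Chi, Hsu, and Wu [6]. That case is effectively planar. In higher dimensions, Hofbauer [7] and Afraimovich, Rabinovich, and Varona [8] gave conditions for local stability of the heteroclinic cycle. Reference [8] also describes the birth of a nearby limit cycle, supports its global attraction by simulation, and exhibits chaos in another network of six neurons. Hou and Baigent [9] gave sufficient conditions for global attraction of heteroclinic cycles in competitive systems without input.

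The input is a separate difficulty. Even if the exceptional trajectories of the unperturbed network form a null set, a perturbation may create new attractors with small basins. Moreover, a constant input is a singular perturbation. It holds the silent neurons at a floor and erases their memory of the past, which is a strong stabilizing effect however small the input is.

In this work we solve the global problem for all $n$, with and without input. We combine two mechanisms. When the silent neurons seldom reach the floor, a suitable phase volume expands too fast for a set of positive measure to stay in that regime. In the remaining regimes, the activity splits into waves traveling along the cycle. We assign an explicit clock to each wave and show that several waves can coexist only if their clocks agree, which is an unstable condition.

The first mechanism has precedents in game dynamics. Volume in logarithmic coordinates goes back to Eshel and Akin [10], and Cheung and Piliouras [11] compared its exponential growth with the linear growth of the coordinates. We also use Hirsch's unordered hypersurfaces [12] and Hofbauer's average Lyapunov functions [7].

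## II. Neural network and its programmed behavior

We consider $n\ge3$ neurons with activities $x\in\mathbb R_+^n$ obeying

$$\dot x=x\odot(1_n-\rho x)+\epsilon 1_n,\tag{1}$$

where $\odot$ is the entrywise product, $1_n=(1,\dots,1)^T$, and $\epsilon\ge0$. Any of the $(n-1)!$ cyclic orders of motifs can be relabeled as $1\to2\to\dots\to n\to1$. With indices taken modulo $n$, the couplings are then

$$\rho_{ii}=1,\qquad \rho_{i+1,i}=\alpha_i\in(0,1),\qquad \rho_{ij}=\beta>1\ \text{ otherwise}.\tag{2}$$

The network of [2] has $\beta=2$. Put

$$S=\sum_i x_i,\qquad g=\beta S-1,\qquad c=\beta-1,\qquad b_i=\frac{\beta-\alpha_i}{c}>1 .$$

Then (1), (2) become

$$\dot x_i=x_i\,[-g+c(x_i+b_{i-1}x_{i-1})]+\epsilon .\tag{3}$$

For $\epsilon=0$ the $i$-th unit vector $O_i$ is a saddle with eigenvalues $1-\alpha_i$, $-1$, and $-c$, the last repeated $n-2$ times. Its unstable separatrix ends at $O_{i+1}$. We denote by $\Gamma$ the heteroclinic cycle formed by these saddles and separatrices.

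The global dynamics will be governed by one number,

$$Q=\sum_i q_i,\qquad\text{where}\quad \rho^Tq=1_n .\tag{4}$$

The vector $q$ exists, is unique, and is positive. Indeed, each map $h\mapsto(1-h)/b_j$ is a contraction that sends $[0,1]$ into $[0,1)$. Hence the cyclic system $h_j+b_jh_{j+1}=1$ has a unique solution, and $0<h_j<1$. Since $(\rho^Tu)_j=\beta\sum_iu_i-c(u_j+b_ju_{j+1})$, the vector $\rho^Tu$ is a multiple of $1_n$ exactly when $u$ is a multiple of $h$. Finally, $\rho^Th$ is positive.

Summing the equations in (4) gives

$$n(1-Q)=\sum_j\big[(n-2)(\beta-1)-(1-\alpha_j)\big]\,q_{j+1}.\tag{5}$$

Thus $Q<1$ whenever $\alpha_j+\beta>2$ for all $j$, and in particular for $\beta=2$.

The couplings of a learner change in time, so we work with a wider class of systems.

**Definition 1.** Given $\rho$, a *$\delta$-network* is Eq. (1) with $0\le\epsilon\le\delta$ and with $\rho$ replaced by a continuous matrix function $\tilde\rho(t)$ satisfying $\|\tilde\rho(t)-\rho\|\le\delta$. The case $\delta=0$ is the *ideal network*.

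"Almost every trajectory" always refers to Lebesgue measure on initial states in $\mathbb R^n_+$.

## III. Global convergence to the programmed behavior

### A. One winner at a time

We begin with a statement that does not need the cyclic structure.

**Theorem 1.** *Let $\epsilon=0$, and let $\rho$ be any matrix with positive entries, $\rho_{ii}=1$, and $\rho_{ij}+\rho_{ji}>2$ for $i\ne j$. Up to time $t$, almost every trajectory of (1) spends only $O(\log t)$ time outside any given neighborhood of $\{O_1,\dots,O_n\}$. Consequently, every Lyapunov stable compact set containing $O_1,\dots,O_n$ attracts almost every trajectory.*

The proof is given in Appendix A. For heteroclinic cycles and networks through all the $O_i$ in this class, local stability therefore implies almost global stability.

### B. Criterion of global convergence

We now return to the couplings (2), and allow both an input and a drift of the synapses.

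**Theorem 2.** *Let $\rho$ be given by (2).*

*(a) Suppose $Q<1$. For every neighborhood $U$ of $\Gamma$ there is $\delta>0$ such that, in every $\delta$-network, almost every trajectory stays in $U$ from some time on. In particular, almost every trajectory of the ideal network converges to $\Gamma$.*

*(b) Suppose $Q>1$. Then no trajectory of the ideal network with positive initial state converges to $\Gamma$.*

The proof is given in Appendix B. In (a) the exceptional set has measure zero for each fixed small perturbation. A continuity argument would only show that its measure is small.

If all $\alpha_i$ equal $\alpha$, the condition $Q<1$ reads

$$\alpha+(n-2)\beta>n-1 .$$

For $n=3$ this is the May–Leonard condition $\alpha+\beta>2$.

### C. Uniqueness of the attractor

Our main result is the following.

**Theorem 3.** *Let $\rho$ be given by (2), with $\alpha_i+\beta>2$ for all $i$. There is $\epsilon_0>0$ such that for $0<\epsilon<\epsilon_0$ the network (1) has an exponentially stable limit cycle $L_\epsilon$ whose basin is open and of full measure in $\mathbb R^n_+$. The cycle winds once along $\Gamma$, and it lies in any prescribed neighborhood of $\Gamma$ when $\epsilon$ is small enough.*

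*An exponentially stable limit cycle with a basin of full measure also exists, for the same $\epsilon$, if $\rho$ is replaced by any constant matrix within distance $\epsilon_0$ of it.*

The proof is given in Appendix C. For $\beta=2$ the hypothesis holds for every $\alpha\in(0,1)^n$. No steady, periodic, or chaotic regime other than the programmed one can then attract a set of positive measure.

The exceptional null set cannot be removed. If all $\alpha_i$ are equal, the diagonal is invariant. If $n=6$ and $\alpha_{i+3}=\alpha_i$, the three-dimensional subspace $x_{i+3}=x_i$ is invariant. Both sets are disjoint from $\Gamma$.

## IV. Reproduction of behaviors in a teacher-learner setting

Let a teacher $x(t)$ obey (1), (2). Let a learner $y(t)$ obey the same equations, with the same order of motifs but with couplings $\gamma_j(t)$ in place of $\alpha_j$. As shown in Appendix A of [2], the learning rule proposed there yields

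$$\dot\gamma_j=-x_jx_{j+1}(\gamma_j-\alpha_j).\tag{6}$$

Thus $\gamma(t)\to\alpha$ exponentially when $\epsilon>0$. We can now pass from synapses to behavior.

**Corollary 1.** *Let $\alpha_i+\beta>2$ for all $i$, and let $\epsilon>0$ be sufficiently small. For almost every $x(0)$, every $\gamma(0)\in\mathbb R_+^n$, and almost every $y(0)$, there is a lag $t^*$ such that $x(t)-y(t-t^*)\to0$ exponentially fast.*

The proof is given in Appendix C. This establishes Eq. (8) of [2], with a rate. The examples above, with $\gamma(0)=\alpha$, show that it cannot hold for all initial states.

## V. Conclusion

We have shown that the cyclic WLC network with weak input has no spurious attractors, whatever its size. Its couplings determine its long-term behavior up to a phase, for almost every initial state. Learning the couplings is therefore enough for imitation.

Three questions remain open. The constant $\epsilon_0$ depends on $\rho$ and comes from compactness, so we have no explicit bound for it. The borderline case $Q=1$ is not treated. Finally, if $Q<1$ but $\alpha_i+\beta\le2$ for some $i$, Theorem 2 confines almost every trajectory near $\Gamma$, but we have not proved that the attractor there is a single limit cycle.

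## Appendix A: Proof of Theorem 1

### 1. Preliminary results

In this appendix $\rho$ is any matrix with positive entries and unit diagonal. Throughout the proofs, $|\cdot|$ is the maximum norm, $\delta$ is small, and $C$ denotes positive constants independent of $\delta$ and $\epsilon$.

Let $\sigma_-$ and $\sigma_+$ be the minimum and maximum of $y^T\rho y$ on the unit simplex. Fix $0<s_-<1/\sigma_+$ and $s_+>1/\sigma_-$, and set

$$\mathcal B=\{x\in\mathbb R^n_+:\ s_-\le S\le s_+\}.$$

Since $\dot S=S-x^T\tilde\rho x+n\epsilon$, every nonzero trajectory of a $\delta$-network enters $\mathcal B$ and never leaves it. Solution maps are diffeomorphisms onto their images, so preimages of null sets are null. By restarting at integer times, we may therefore assume that trajectories start in $\mathcal B$. Neighborhoods are taken relative to $\mathcal B$.

For two positive trajectories $x,\tilde x$ of one $\delta$-network, the difference $w=\log\tilde x-\log x$ satisfies

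$$\dot w=-(\tilde\rho\bar X+\bar D)\,w .\tag{A1}$$

Here $\bar X$ and $\bar D$ are diagonal. By the mean value theorem, $\bar X_{ii}$ lies between $x_i$ and $\tilde x_i$, and $\bar D_{ii}$ lies between $\epsilon/x_i$ and $\epsilon/\tilde x_i$.

**Lemma 1.** *Let $\delta'=\sup_t\|\tilde\rho(t)-\rho\|$. Almost every trajectory of a $\delta$-network satisfies*

$$\int_0^t\Big(1-S-\sum_i\frac{\epsilon}{x_i}\Big)\,d\tau\le C\delta't+O(\log t).\tag{A2}$$

*Proof.* We use the coordinates $z=\log x$. Let $\Sigma$ be a compact set of initial states in a hyperplane $\sum_iz_i=\mathrm{const}$. Let $\Psi_t$ send $z(0)\in\Sigma$ to the orthogonal projection of $z(t)$ onto $1_n^\perp$.

The map $\Psi_t$ is injective. Otherwise two trajectories would have $w(t)=\lambda1_n$ with $\lambda>0$. The matrix $\tilde\rho\bar X+\bar D$ is nonnegative, so (A1) preserves positivity in backward time. Then $w(0)>0$, contradicting $\sum_iw_i(0)=0$.

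Put $X=\mathrm{diag}(x_i)$ and $D=\mathrm{diag}(\epsilon/x_i)$. The matrix $\Phi=\partial z(t)/\partial z(0)$ obeys $\dot\Phi=-(\tilde\rho X+D)\Phi$. Let $\nu^T=1_n^T\Phi^{-1}$. By the cofactor formula,

$$\det D\Psi_t=\tfrac1n\,(\nu^T1_n)\det\Phi .$$

We have $\dot\nu^T=\nu^T(\tilde\rho X+D)$, so $\nu>0$. On $\mathcal B$ the quantity $m=\nu^T\rho x$ is therefore comparable to $\nu^T1_n$, and

$$\dot m=m+\nu^T(\tilde\rho X\rho-\rho X\tilde\rho)x+\nu^TD\rho x+\epsilon\,\nu^T\rho1_n\ \ge\ (1-C\delta')\,m .$$

Together with Liouville's formula for $\det\Phi$, this gives

$$\det D\Psi_t\ge C^{-1}e^{G_t},\qquad G_t=\int_0^t\Big(1-C\delta'-S-\sum_i\frac\epsilon{x_i}\Big)d\tau .$$

On the other hand, $z_i\le\log s_+$ and $\dot z_i\ge-C$. Hence $\Psi_t(\Sigma)$ lies in a ball of radius $O(t)$, and $\int_\Sigma e^{G_t}=O(t^{n-1})$.

For integer $j$, the subset of $\Sigma$ where $G_j>(n+1)\log j$ thus has measure $O(j^{-2})$. By the Borel–Cantelli lemma, almost every point of $\Sigma$ lies in only finitely many of these sets. Since $\dot G_t\le1$, the bound extends to all times. Fubini's theorem completes the proof. $\square$

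### 2. Proof of the theorem

For $\epsilon=0$ we have

$$\frac{d}{dt}\log S=1-S-R,\qquad R=\frac1S\sum_{i<j}(\rho_{ij}+\rho_{ji}-2)\,x_ix_j\ge0 .$$

As $\log S$ is bounded, Lemma 1 gives $\int_0^tR=O(\log t)$ for almost every trajectory. The inequality $\frac d{dt}|\log S|\le-|1-S|+R$ then gives $\int_0^t|1-S|=O(\log t)$.

The continuous function $R+|1-S|$ vanishes in $\mathcal B$ only at $O_1,\dots,O_n$, which proves the first claim. Such a trajectory comes arbitrarily close to any set containing these points. If the set is Lyapunov stable, the trajectory converges to it. $\square$

## Appendix B: Proof of Theorem 2

### 1. Preliminary results

From now on $\rho$ is given by (2). Then $\sigma_+\le\beta-c/n$, so we may choose $s_->1/\beta$. With this choice $g\ge g_0>0$ on $\mathcal B$.

The function $P=\prod_ix_i^{q_i}$ is bounded on $\mathcal B$. By (4), positive trajectories of a $\delta$-network satisfy

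$$\frac d{dt}\log P=Q-S+O(\delta)+\epsilon\sum_i\frac{q_i}{x_i}.\tag{B1}$$

We use two standard compactness facts.

**(F1)** Take trajectories of $\delta_j$-networks with $\delta_j\to0$, shifted arbitrarily in time. A subsequence converges locally uniformly to an ideal trajectory. Weak limits of their occupation measures, over intervals whose lengths tend to infinity, are invariant measures of the ideal network.

**(F2)** Let $\mathcal K$ be a compact invariant set of the ideal network, and let $f$ be continuous. If $\int f\,d\mu<a$ for all invariant probability measures $\mu$ on $\mathcal K$, then for all large $H$ every trajectory in $\mathcal K$ satisfies $\int_0^Hf\,dt<aH$.

Let $\mathcal G$ be the compact set of states that have a zero coordinate and lie on an ideal trajectory contained in $\mathcal B$ for all $t\in\mathbb R$. The support of $x\in\mathcal G$ is constant along its trajectory. It splits into *arcs*, that is, maximal runs of cyclically consecutive indices. Define

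$$\mathrm{rk}(x)=\sum_{\text{arcs }a}\big\lceil |a|/2\big\rceil .$$

This is the largest size of a subset of the support containing no two neighbors. It cannot increase when the support shrinks.

Every nonempty set $I$ containing no two neighbors supports an ideal equilibrium $O_I$, with $x_i=1/(\beta|I|-c)$ for $i\in I$. Its total activity is $S_{|I|}$, where

$$S_k=\frac k{\beta k-c},\qquad 1=S_1>S_2>\cdots .$$

**Lemma 2.** *The ideal trajectory through $x\in\mathcal G$ tends to an equilibrium $O_I$ as $t\to-\infty$ and to an equilibrium $O_J$ as $t\to+\infty$. Here $|I|=\mathrm{rk}(x)$, and each element of $J$ is the last index of an arc. In particular, $|J|\le|I|$.*

*Proof.* The function

$$\theta(t)=\int_t^\infty\exp\Big(-\int_t^\tau g\Big)\,d\tau\ \le\ \frac1{g_0}\tag{B2}$$

is bounded away from zero. It is the only solution of $\dot\theta=g\theta-1$ that stays bounded as $t\to+\infty$. Put $v=c\theta x$ and use the time $s$ given by $ds=dt/\theta$. Then (3) becomes

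$$v_i'=v_i\,(-1+v_i+b_{i-1}v_{i-1}).$$

(A related reduction for the hypercycle appears in [13].) The solution $v$ is bounded, which forces $v_i\le1$. Also, $\sum_iv_i$ is bounded away from zero. We proceed along an arc, starting from its first index $i$, for which $v_{i-1}=0$.

Let $s\to+\infty$ and suppose $v_{i-1}\to0$. If $v_i$ does not tend to $1$, then for some $\eta>0$ we have $v_i<1-2\eta$ at a time after which $b_{i-1}v_{i-1}<\eta$. Hence $v_i\to0$. If $v_i\to1$, then $i$ is last in its arc, because otherwise $v_{i+1}$ would grow without bound. By induction, all coordinates of the arc tend to $0$, except that the last may tend to $1$.

Let $s\to-\infty$. If $v_{i-1}\to0$, the equation for $v_i$ in reversed time is asymptotically logistic, and $v_i\to1$. If $v_{i-1}\to1$, then $v_i\to0$ because $b_{i-1}>1$. The limits along the arc are therefore $1,0,1,0,\dots$

It follows that $y=x/S$ converges in both time directions. Since $1/S$ is a bounded solution of $\frac d{dt}(1/S)=-1/S+y^T\rho y$, the state $x$ converges as well, to the stated equilibria. $\square$

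By Poincaré recurrence, every invariant measure on $\mathcal G$ is carried by the equilibria $O_I$. The sets

$$\mathcal A_k=\{x\in\mathcal G:\ \mathrm{rk}(x)\le k\}$$

are compact and invariant. By Lemma 2, $\mathcal A_1$ consists of the saddles $O_i$ and their unstable separatrices, so $\mathcal A_1=\Gamma$.

In Lemmas 3 and 4 we assume $Q<1$. Let $k_*\ge1$ be the largest integer $k\le n/2$ with $S_k>Q$.

**Lemma 3.** *Let $k\le k_*$. For every neighborhood $U$ of $\mathcal A_k$ there are an open neighborhood $V$ of $\mathcal A_k$ and $\delta>0$ such that any trajectory of a $\delta$-network that enters $V$ remains in $U$ afterwards.*

*Proof.* All equilibria in $\mathcal A_k$ have $S\ge S_k>Q$. By (F2) and continuity, there are $H,r>0$ such that $\int_0^H(Q-S)\,dt<-1$ for ideal trajectories starting in the closed $r$-neighborhood $U_r$ of $\mathcal A_k$. Decrease $r$ so that $U_r\subset U$ and $U_r$ contains no $O_I$ with $|I|>k$.

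Consider an ideal trajectory that lies in $U_r$ for all $t\le0$. If it were positive, then by (B1) the function $P$ would be unbounded in backward time. So it lies in $\mathcal G$. Its backward limit is in $U_r$, and Lemma 2 shows that the trajectory lies in $\mathcal A_k$.

If the lemma failed, there would be trajectories of $\delta_j$-networks, with $\delta_j\to0$, that start at distance $o(1)$ from $\mathcal A_k$ and first reach distance $r$ after a time $t_j$. Invariance of $\mathcal A_k$ implies $t_j\to\infty$. By (F1) we would obtain an ideal trajectory that lies in $U_r$ for $t\le0$ and is at distance $r$ from $\mathcal A_k$ at $t=0$. This contradicts the previous paragraph. $\square$

### 2. Instability of several simultaneous waves

For $2\le k\le k_*$, let $\Lambda_k$ be the set of points of $\mathcal A_k$ whose forward limit $O_J$ has $|J|=k$. By Lemma 2, such a point has exactly $k$ arcs, each of length one or two, and none of them dies out.

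The set $\Lambda_k$ is invariant and compact. To see the latter, apply Lemma 3 to $\mathcal A_{k-1}$, with a closed $U$ containing no $O_J$ with $|J|=k$. Then $\mathcal A_k\setminus\Lambda_k$ is the set of points of $\mathcal A_k$ whose trajectories enter $V$, and this set is relatively open.

**Lemma 4.** *There are a closed neighborhood $\mathcal W$ of $\Lambda_k$ and $\delta>0$ such that, in every $\delta$-network, the trajectories that stay in $\mathcal W$ from some time on form a null set.*

*Proof.* **Step 1: clocks.** To an arc $a=\{i\}$ assign $\Theta_a=1/(cx_i)$. To an arc $a=\{i,i+1\}$ assign

$$\Theta_a=\frac{1-\zeta^p}{cx_i},\qquad \zeta=\frac{x_{i+1}}{x_{i+1}+(b_i-1)x_i},\qquad p=\frac1{b_i-1}.$$

This is the time in which the arc would blow up if the common term $-g$ were removed from the ideal equations (3). Whenever $x_{i-1}=0$, the ideal flow gives

$$\frac d{dt}\frac1{cx_i}=\frac g{cx_i}-1,\qquad \frac d{dt}\zeta^p=cx_i\zeta^p .$$

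Hence, for both kinds of arc,

$$\dot\Theta_a=g\,\Theta_a-1 .\tag{B3}$$

The second formula for $\Theta_a$ is homogeneous of degree $-1$, and it reduces continuously to the first when either coordinate vanishes. On $\Lambda_k$ no arc dies out, so each $\Theta_a$ is bounded in forward time. By the uniqueness noted after (B2),

$$\Theta_1=\dots=\Theta_k=\theta\le1/g_0\qquad\text{on }\Lambda_k,\tag{B4}$$

where we number the arcs from $1$ to $k$. In particular, the total activity of each arc is bounded away from zero on $\Lambda_k$.

Let $\ell_a$ be the derivative of $-\log\Theta_a$ in the direction $w$ in logarithmic coordinates. For $a=\{i\}$ it equals $w_i$. For $a=\{i,i+1\}$,

$$\ell_a=(1-\lambda)w_i+\lambda w_{i+1},\qquad \lambda=\frac{p\,\zeta^p(1-\zeta)}{1-\zeta^p}\in(0,1).$$

The weight $\lambda$ tends to $0$ as $\zeta\to0$ and to $1$ as $\zeta\to1$. Therefore the seminorm

$$N_x(w)=\max_{a,a'}|\ell_a-\ell_{a'}|\le2|w|$$

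is continuous on $\Lambda_k\times\mathbb R^n$. For $x\notin\Lambda_k$ we define $N_x$ by using a nearest point of $\Lambda_k$. This extension is continuous at points of $\Lambda_k\times\mathbb R^n$. We write $N(t)=N_{x(t)}(w(t))$.

**Step 2: a linear estimate.** Along an ideal trajectory in $\Lambda_k$, consider

$$\dot w=-(\rho X+D(t))\,w,\qquad X=\mathrm{diag}(x_i).\tag{B5}$$

Here $D(t)$ is any bounded measurable nonnegative diagonal matrix that vanishes on the support of $x$. It represents the effect of the input on silent neurons. The estimates below are uniform in $D$ and in the trajectory.

The components of $w$ on the support obey the variational equation of the ideal network on that coordinate face. Linearizing (B3) and using (B4), we get

$$\dot\ell_a=-\beta\,x^Tw+\ell_a/\theta .\tag{B6}$$

The first term does not depend on $a$. Hence $N(t)\ge e^{g_0t}N(0)$, and the condition $N=0$ is preserved.

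Suppose $N=0$, and let $\ell$ be the common value of the $\ell_a$. The function

$$\omega=|g-1/\theta|+\sum_{\text{arcs }\{i,i+1\}}\big(\lambda x_i+(1-\lambda)x_{i+1}\big)$$

is continuous on $\Lambda_k$ and vanishes at its equilibria. The definition of $\ell_a$ gives $Xw=\ell x+O(\omega|w|)$. Using (B6), $\beta S=1+g$, and $D\ge0$, we find for almost all $t$ that

$$\dot\ell=-\ell+O(\omega|w|),\qquad \frac d{dt}|w|\le C_1|\ell|+C\omega|w| .$$

So $Y=|w|+C_1|\ell|$ satisfies $\dot Y\le C\omega Y$. By (F2), $\int_0^H\omega\,dt=o(H)$ uniformly on $\Lambda_k$. We can therefore fix $H$ with $e^{g_0H}\ge4$ such that

$$N(0)=0\quad\Longrightarrow\quad|w(H)|\le\tfrac18e^{g_0H}|w(0)| .$$

Solutions of both (A1) and (B5) obey $\frac d{dt}|w|\le C|w|$. Let $K>1$ bound their growth over time $H$, and put $M=4K$. We say that $w$ *lies in the cone* at $x$ if $0<|w|\le MN_x(w)$.

Let $w(0)$ lie in the cone. Write $w(0)=w'+w''$, where $w''$ equals $\ell_a-\ell_1$ on each arc $a$ and is zero elsewhere. Then $N_x(w')=0$, $|w''|\le N(0)$, and $|w'|\le2MN(0)$. Thus solutions of (B5) satisfy

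$$N(H)\ge4N(0),\qquad |w(H)|\le\Big(\frac M4e^{g_0H}+K\Big)N(0)\le\frac M2\,N(H).\tag{B7}$$

**Step 3: pairs of true trajectories.** We claim that there is $r>0$ with the following property. Let $x,\tilde x$ be positive trajectories of a $\delta$-network with $\delta\le r$, and let $w=\log\tilde x-\log x$. Suppose that at a time $t\ge1$ we have $\mathrm{dist}(x,\Lambda_k)\le r$, $|w|\le r$, and $w$ in the cone. Then $w(t+H)$ lies in the cone and $N(t+H)\ge2N(t)$.

Otherwise, take counterexamples with $r\to0$, shift $t$ to $0$, and divide $w$ by its initial norm. Because $\dot x_i\ge\epsilon-Cx_i$, all coordinates are at least $\epsilon/C$ after one unit of time. The matrices $\bar D$ in (A1) are therefore uniformly bounded.

Along a subsequence, $x$ converges on $[0,H]$ to an ideal trajectory in $\Lambda_k$, and $\bar X\to X$. The matrices $\bar D$ converge weakly to some $D\ge0$, which vanishes on the support of the limit trajectory since $\epsilon\to0$. The normalized $w$ converge uniformly to a solution of (B5) that starts in the cone. The margins in (B7) and the continuity of $N$ now give a contradiction.

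**Step 4: short chords of $\Lambda_k$ avoid the cone.** Suppose that $x$ and $\tilde x=x\odot e^w$ both lie in $\Lambda_k$. They have the same arcs. By (B4), the number $\log\Theta_a(x)-\log\Theta_a(\tilde x)$ does not depend on $a$. It equals $\ell_a+o(|w|)$ uniformly in $x$, since $\lambda$ is a uniformly continuous function of $\log(x_{i+1}/x_i)$. After decreasing $r$, we thus have $N_x(w)\le|w|/(2M)$ whenever $|w|\le r$.

By compactness, $\Lambda_k$ has a closed neighborhood $\mathcal W$, contained in its $r$-neighborhood, such that

$$x,\ x\odot e^w\in\mathcal W,\quad r/K\le|w|\le r\quad\Longrightarrow\quad w\text{ is not in the cone at }x.\tag{B8}$$

**Step 5: conclusion.** Fix a $\delta$-network with $\delta\le r$ and an integer $t_0\ge1$. Let $E$ be the measurable set of values $\log x(t_0)$ of positive trajectories that stay in $\mathcal W$ for all $t\ge t_0$.

Suppose that two points of $E$ differ by a vector $w$ that lies in the cone and has $|w|<r/K$. After time $H$ the difference is again in the cone by Step 3, and its norm is less than $r$. By (B8), its norm is in fact less than $r/K$. The argument repeats indefinitely, and $N$ doubles each time. This contradicts $N\le2|w|$.

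Since $k\ge2$ and $M>1$, the cone has nonempty interior: the indicator vector of one arc has $|w|=N_x(w)=1$. So no point of $E$ is a Lebesgue density point of $E$, and $E$ is null. Taking the union over $t_0$ proves the lemma. $\square$

### 3. Proof of the theorem

*Part (a).* We first show by induction on $k\le k_*$ that $\mathcal A_k$ has an open neighborhood $V_k$ with the following property: for small $\delta$, almost every trajectory that enters $V_k$ eventually stays in $U$. For $k=1$ this is Lemma 3.

Let $k\ge2$, and take $\mathcal W$ from Lemma 4. If a neighborhood $U_k$ of $\mathcal A_k$ and $\delta$ are small enough, then every trajectory that eventually stays in $U_k\setminus V_{k-1}$ eventually stays in $\mathcal W$. Indeed, otherwise (F1) would produce an ideal trajectory in $\mathcal A_k\setminus V_{k-1}$ that does not lie in $\Lambda_k$. Its forward limit would belong to $\mathcal A_{k-1}\subset V_{k-1}$, which is impossible.

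Choose $V_k$ for this $U_k$ by Lemma 3. A trajectory that enters $V_k$ either enters $V_{k-1}$ or belongs to the null set of Lemma 4. This completes the induction.

It remains to show that the positive trajectories that stay forever in the compact set $\mathcal K=\mathcal B\setminus V_{k_*}$ form a null set. Every ergodic measure $\mu$ of the ideal network supported in $\mathcal K$ satisfies $\int S\,d\mu\le Q$:

- If $\mu$ is carried by positive states, then (B1), the ergodic theorem, and recurrence give $\int S\,d\mu=Q$.
- Otherwise $\mu$ is the point mass at some $O_I$ with $|I|>k_*$, and $S_{|I|}\le Q$.

Fix $\eta>0$. By ergodic decomposition and (F1), for small $\delta$ every trajectory that stays in $\mathcal K$ satisfies

$$\limsup_{t\to\infty}\frac1t\int_0^tS\,d\tau\le Q+\eta .$$

Now integrate (B1). Since $P$ is bounded above and all $q_i$ are positive,

$$\limsup_{t\to\infty}\frac1t\int_0^t\sum_i\frac\epsilon{x_i}\,d\tau\le C(\eta+\delta).$$

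The integrand in (A2) therefore has lower time average at least $1-Q-C(\eta+\delta)$. As $Q<1$, this violates (A2) when $\eta$ and $\delta$ are small. By Lemma 1, these trajectories form a null set.

The statement about the ideal network follows by taking a sequence of neighborhoods that shrink to $\Gamma$.

*Part (b).* Invariant measures on $\Gamma$ are carried by the saddles, where $S=1$. If a positive trajectory converged to $\Gamma$, the time average of $S$ would tend to $1$. Then (B1) would give $t^{-1}\log P\to Q-1>0$, although $P$ is bounded. $\square$

## Appendix C: Proofs of Theorem 3 and Corollary 1

### 1. Proof of the theorem

By (5) we have $Q<1$, so Theorem 2 reduces the problem to a neighborhood of $\Gamma$. There we use contraction of areas, following the approach of Li and Muldowney [14].

Let $F$ denote the vector field and $\phi_t$ its flow. For the ideal network, the sum of the two largest eigenvalues at $O_i$ is

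$$\max\{-\alpha_i,\ 2-\alpha_i-\beta\}<0 .$$

The ergodic measures on $\Gamma$ are the point masses at the $O_i$. On a compact invariant set, the uniform growth rate of a continuous subadditive cocycle equals the supremum of its growth rates over ergodic measures [15]. Applying this to $\log\|\wedge^2D\phi_t\|$, we find $H$ such that

$$\|\wedge^2D\phi_H\|<\tfrac12\tag{C1}$$

on $\Gamma$. By continuity, (C1) holds on a compact neighborhood $U$ of $\Gamma$ for all $\delta$-networks with constant couplings and small $\delta$.

We may shrink $U$ and $\delta$ so that $U$ contains no equilibrium when $\epsilon>0$. Indeed, near $O_i$ we have $\dot x_{i+1}\ge\epsilon$, and on the rest of $\Gamma$ the ideal field is bounded away from zero.

Lemma 3 gives an open neighborhood $V$ of $\Gamma$ whose trajectories remain in $U$, and we may take $V$ connected. Fix a compact neighborhood $V'\subset V$ of $\Gamma$, and decrease $\delta$ so that Theorem 2 applies to $V'$. Set $\epsilon_0=\delta$, and fix a $\delta$-network with constant couplings and $\epsilon>0$.

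Let $x(0)\in V$. By (C1), for all $t\ge s\ge0$ and all vectors $\xi$,

$$\big\|F(x(t))\wedge D\phi_{t-s}(x(s))\,\xi\big\|\le C\,2^{-(t-s)/H}|\xi| .$$

Since $|F|$ is bounded away from zero on $U$, the component of $D\phi_{t-s}\xi$ normal to the flow decays exponentially. This component is the derivative of the map, along trajectories, from the normal hyperplane at $x(s)$ to the normal hyperplane at $x(t)$.

By uniform continuity, there are $H',r'>0$ such that this map is defined and $\frac14$-Lipschitz on the normal disk of radius $r'$ whenever $H'\le t-s\le2H'$. By composition, the same holds for all $t-s\ge H'$.

Because $U$ is compact, we can choose such $s,t$ with $x(t)$ arbitrarily close to $x(s)$. Following the flow for a further short time back to the hyperplane at $x(s)$, we obtain a return map that contracts the disk into itself. Its fixed point lies on an exponentially stable limit cycle, and this cycle attracts $x(0)$.

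The basins of distinct exponentially stable cycles are open and disjoint, and $V$ is connected. Hence a single cycle $L_\epsilon$ attracts all of $V$. By Theorem 2, almost every trajectory enters $V$, so the basin of $L_\epsilon$ has full measure.

Lemma 3, applied to trajectories starting on $\Gamma$, places $L_\epsilon$ in any prescribed neighborhood of $\Gamma$ when the perturbation is small. Finally, $U$ can be chosen inside an open set that retracts onto the circle $\Gamma$. The flow deforms $\Gamma$ within $U$ into a loop in a thin tube around $L_\epsilon$. The degree of $L_\epsilon$ under the retraction therefore divides $1$, so $L_\epsilon$ winds once. $\square$

### 2. Proof of the corollary

Let $0<\epsilon<\epsilon_0$, and let $x(0)$ be a positive state in the basin of $L_\epsilon$. The coordinates of $x(t)$ are bounded away from zero. By (6), $\gamma(t)$ stays nonnegative, does not depend on $y(0)$, and satisfies $|\gamma(t)-\alpha|=O(e^{-\kappa t})$ for some $\kappa>0$.

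From some time on, the learner is therefore an $\epsilon_0$-network. By Theorem 2, for almost every $y(0)$ it eventually stays in $V'$. Its limit set is then a compact subset of $V'$ that is invariant under the teacher's flow. This flow attracts $V'$ uniformly to $L_\epsilon$, so $y(t)\to L_\epsilon$.

Put $d(t)=\mathrm{dist}(y(t),L_\epsilon)$. Exponential stability gives a fixed $H''$ such that $d(t+H'')\le d(t)/2+O(e^{-\kappa t})$ for large $t$. Hence $d(t)$ decays exponentially.

Let $\varphi$ be the asymptotic phase near $L_\epsilon$. It is a smooth function with values modulo the period, and $\nabla\varphi\cdot F=1$ [16]. Along the learner's trajectory, $\frac d{dt}\varphi(y)=1+O(e^{-\kappa t})$. So $\varphi(y(t))-t$ converges exponentially.

Thus both $x(t)$ and $y(t)$ approach time shifts of the same periodic solution exponentially fast. The difference of the two shifts is $t^*$. $\square$
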